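# Verifying saturated control of multi-inventory systems with one redundant arc is PSPACE-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a line of $n$ buffers supplied from both ends, in continuous time, with flows in a possibly asymmetric box and demands in an ellipsoid. We ask whether a *given* feedback $u=sat\{-kHx\}$, with $H$ a right inverse of the incidence matrix, $\varepsilon$-stabilizes the inventory. Bauso, Giarré and Pesenti gave sufficient Linear Matrix Inequality (LMI) conditions for this. We prove that the question is PSPACE-hard, and so is approximating the largest tolerated demand within a factor $2^{n^c}$, for any fixed $c$. If the ellipsoid may be flat, it is undecidable whether some gain $k$ works. The network has one more arc than buffers, whereas with equally many the existence of a gain is easy to decide. In all our instances the capacities suffice to meet the demand, and the loop is globally asymptotically stable at zero demand.

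## 1. Introduction

We study buffers whose levels integrate the difference between bounded controlled flows and an unknown demand. The flows are set by a saturated linear feedback, and the goal is to bring the levels into a target set and keep them there.

For flows in a box and demands in an ellipsoid, Bauso, Giarré and Pesenti [1] call this the *polytopic case* and describe it as open. They fix a right inverse $H$ of the process matrix and certify the feedback through $2^m$ LMIs, where $m$ is the number of arcs. They note that their conditions are only sufficient. We ask how close to necessary any such condition can be.

Our results concern a line of $n$ buffers with $m=n+1$ arcs and asymmetric capacities. Each buffer splits its correction between the two ends in fixed positive shares.

- For nondegenerate ellipsoids, as in [1], it is PSPACE-hard to distinguish two cases. In one, an admissible demand drives the inventory to infinity. In the other, the target is reached from every initial state, even under exponentially larger demands (Theorem 3).
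- For flat ellipsoids, it is undecidable whether the given $H$ admits a stabilizing gain (Theorem 4).
- Unless PSPACE $=\Sigma_2^p$, exponentially many polynomial-size LMIs in a polynomial-size certificate cannot be exact, or even within a factor $2^{n^c}$ in the demand (Corollary 1).

These results are about verifying a given $H$. Choosing a good $H$ is easy (Theorem 1).

Earlier hardness results for this model concern the static question of whether the capacities can meet every demand [2, 3]. On a line, that question is easy. On the dynamic side, Blondel, Bournez, Koiran and Tsitsiklis [4] proved that stability of discrete time saturated linear systems is undecidable. Related theorems cover Skorokhod problems [5], model predictive control [6] and, through continuous time ReLU dynamics, Hawkes processes [7]. In those constructions a freely designed interconnection performs the computation. Here there are only $n$ scalar saturated systems coupled through one common signal, and without demand they converge. The demand performs the computation, and the network checks it. The check is a convexity argument that packs all the zero tests of a machine into one linear function of the state.

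We borrow the use of Hooper's theorem [8] and the coding of tapes from [4]. Our intermediate model is a continuous Petri net with inhibitor arcs [9]. The connection between perturbed dynamics and polynomial space appears in [10].

Section 2 formulates the problem and Section 3 treats the easy cases. Section 4 builds the network and Section 5 analyzes it. Section 6 derives the lower bounds and Section 7 concludes.

## 2. Problem formulation

Consider
$$\dot x=Bu-w,\qquad u\in\mathcal U=\{u^-\le u\le u^+\},\qquad w\in\mathcal W=\{E\xi:|\xi|\le1\},$$
where $B\in\mathbb Q^{n\times m}$ has rank $n$, $u^-<0<u^+$, and $|\cdot|$ is the Euclidean norm. Demands are measurable functions of time. The ellipsoid is *nondegenerate* if $E$ has rank $n$, and *flat* otherwise. In the first case it is the set $w^TR_ww\le1$ of [1], with $R_w=(EE^T)^{-1}$.

The control is
$$u=sat\{v\},\qquad v=-kHx,\qquad BH=I,\quad k>0,$$
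with componentwise saturation. It *$\varepsilon$-stabilizes* the system within a target $\Pi=\{x^TPx\le1\}$, $P\succ0$, if every trajectory eventually enters $\Pi$ and stays there. We say that $H$ *tolerates* $\mathcal W$ if this holds for some $k$ and $\Pi$.

If $x(t)$ is a trajectory for gain $k$, then $kx(t/k)$ is a trajectory for gain 1. Hence, if $H$ tolerates $\mathcal W$, every target is attained by all large gains.

**Problem 1.** Given rational $B,u^\pm,E,H$, decide whether $H$ tolerates $\mathcal W$, or approximate the *demand margin* $\sup\{t\ge0: H\text{ tolerates }t\mathcal W\}$.

The *line* has buffers $1,\dots,n$, arcs $0,\dots,n$, and dynamics $\dot x_i=u_{i-1}-u_i-w_i$. Its right inverses correspond to vectors $h\in\mathbb R^n$ through
$$v_0=-k\sum_j h_jx_j,\qquad v_i=v_{i-1}+kx_i. \tag{1}$$
Thus $h_j$ is the share of the correction of buffer $j$ that passes through the left end.

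**Example 1.** After reversing one arc, the polytopic example of [1] is the line with $n=1$, $u_0\in[-2,3]$, $u_1\in[-1,2]$, $\mathcal W=[-1,1]$ and $h_1=1/2$.

## 3. Cases with a necessary and sufficient condition

The following is a standard Lyapunov argument (compare [11]). We include it to locate the boundary of the hardness results.

**Theorem 1.** Let $H=\Omega B^T(B\Omega B^T)^{-1}$ with $\Omega$ positive diagonal. Then $H$ tolerates $\mathcal W$ if and only if $\mathcal W\subset int\,B\mathcal U$.

*Proof.* If some $w\in\mathcal W$ is not interior, there is $y\neq0$ with $y^T(Bu-w)\ge0$ on $\mathcal U$. Under this demand $y^Tx$ never decreases, so no target attracts all states.

Conversely, let $k=1$, $S=(B\Omega B^T)^{-1}$ and $q=B^TSx$. Each $u_i=sat\{-\Omega_{ii}q_i\}$ minimizes $q_iu_i$ unless $q_i$ lies in a fixed bounded interval. So $\frac d{dt}\frac12x^TSx\le c-\mu|Sx|$ for some constants $c,\mu>0$. ∎

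This covers $m=n$, where $H=B^{-1}$ and the inclusion can be checked arc by arc.

It also covers lines with $1=h_0>h_1>\dots>h_n>h_{n+1}=0$. Indeed, the range of $H$ is given by $\sum_{i=0}^n(h_i-h_{i+1})v_i=0$, so we can take $\Omega_{ii}=1/(h_i-h_{i+1})$. On any line, the inclusion amounts to the inequalities
$$|E^T(e_{i+1}+\dots+e_j)|<\min\{u_i^+-u_j^-,\;u_j^+-u_i^-\},\qquad 0\le i<j\le n.$$
In Example 1 the demand margin is therefore 4.

The hard instances below have shares in $(0,1)$ that first increase and then decrease.

## 4. Transition systems and their networks

Let $\mathcal S$ be the probability simplex in $\mathbb R^r$. A *rule* is a finite nonempty set of rational pairs $(a,a')\in\mathcal S\times\mathcal S$. A *transition system* is a finite nonempty list of rules, and $\mathcal R$ denotes the union of their convex hulls.

An *infinite run* is a sequence with $(a_\kappa,a_{\kappa+1})\in\mathcal R$ for all $\kappa\ge0$. The system is *$N$-mortal* if there are no pairs $(a_\kappa,a'_\kappa)\in\mathcal R$, $\kappa=1,\dots,N$, with $\|a'_\kappa-a_{\kappa+1}\|_1\le1/N$ for all $\kappa<N$.

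Fix a transition system, a rational $\lambda\in(1,2]$ and an integer $\Gamma\ge2$.

**Banks and moves.** For each rule $e$ and each $i\in\mathbb Z_3$, introduce a *bank* $(e,i)$ consisting of $r$ *places*. There is a *link* from every bank $(e,i)$ to every bank $(e',i+1)$. Two banks are thus joined by at most one link, counting both directions.

A link into $(e',i+1)$ has one *move* for each pair $(a,a')$ of rule $e'$. The move removes $a$ from the tail bank and adds $\lambda a'$ to the head bank. Let $J$ be the number of moves, and let $C$ be the places-by-moves matrix of these changes. Its entries lie in $[-1,2]$ and its columns sum to $\lambda-1$.

**Arcs.** Arcs $1,\dots,n$ of the line carry labels $\theta_i\in\mathbb Q^J$. They are:

- one arc for each place $p$, with $\theta_p$ the row $p$ of $C$;
- one arc for each move $j$, with $\theta_j=-e_j$;
- a reference arc $o$ with $\theta_o=0$, and a timer arc $*$ with $\theta_*=-\mathbf 1$;
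- a *guard* $g=\{p,q\}$ with $\theta_g=(\theta_p+\theta_q+\theta_o)/3$, whenever $p$ is a place and $q$ is either another place or a move whose link misses the bank of $p$.

The guards are listed first. Put $\Lambda=\max\{1000,\,n,\,2\Gamma,\,\lceil1/(\lambda-1)\rceil\}$, so that $r,J\le\Lambda$. The capacities are
$$u_0\in[-2\Lambda^2,\tfrac18],\qquad u_i\in[-4\Lambda^2,c_i],$$
where $c_*=\frac12$ and $c_i=1$ otherwise.

**Feedback.** Define
$$D_g=v_p+v_q+v_o-3v_g,\qquad \Theta=v_o+v_*+\sum_{\text{moves }j}v_j+\sum_{\text{guards }g}D_g. \tag{2}$$
We call the at most $n$ summands in (2) the *terms* of $\Theta$. Write $\Theta=\sum_{i\ge1}\beta_iv_i$. Then $\beta_i=-3$ on guards, $\beta_i>0$ elsewhere, $\sum\beta_i=J+2$ and $\sum|\beta_i|\le6n$. Take
$$h_j=\frac{\sum_{i\ge j}\beta_i}{\Lambda^4+J+2}.$$
These shares lie in $(0,1)$, and first increase and then decrease. The first equation of (1) becomes
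$$v_0=-\Lambda^{-4}\Theta. \tag{3}$$

**Demand.** Write $d_i=-(w_1+\dots+w_i)$. For $0\le\delta\le1$, let $\mathcal W_\delta$ be the ellipsoid given by
$$d_i=\omega_0+\theta_i^T\omega+\delta\zeta_i,\qquad \omega_0^2+|\omega|^2+|\zeta|^2\le4.$$
It contains $\mathcal W_0$ and is nondegenerate for $\delta>0$. For demands in $\Gamma\mathcal W_\delta$, we take the representation of least norm. Then $|\zeta_i|\le\Lambda$ and $|d_i|\le\Lambda^2$.

In Lemmas 1–5 we take $k=1$ and demands in $\Gamma\mathcal W_\delta$. The closed loop reads
$$\dot v_i=s+d_i-u_i\quad(i\ge1),\qquad s=\dot v_0+u_0. \tag{4}$$
Let $\ell_i=c_i-u_i\ge0$ be the idle capacity of arc $i$. In $\dot D_g$ the contributions of $s,\omega_0,\omega$ cancel, so
$$v_g\ge1\quad\Longrightarrow\quad\dot D_g\ge\ell_p+\ell_q+\ell_o-6\delta\Lambda. \tag{5}$$

**Example 2.** Think of $v_p$ as the content of place $p$, and of $\omega_j$ as the rate at which the demand executes move $j$. Executing $j$ leaves arc $j$ idle. If a place $p$ outside its link has a large content, (5) shows that $D_{\{p,j\}}$ grows. By (3), arc 0 then drains all places.

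Call a time *calm* if $\Theta\le\Lambda^7$.

**Lemma 1.**

(a) $\Gamma\mathcal W_\delta\subset int\,B\mathcal U$.

(b) $|\dot\Theta|\le\Lambda^4/8$. Each inequality $v_i\ge-4\Lambda^2$, $i\ge1$, holds after a finite time and persists once it holds.

(c) At times that are not calm, $\dot v_i\le-1-u_i$ for $i\ge1$. There are arbitrarily late calm times.

(d) At zero demand the origin is globally asymptotically stable.

*Proof.* (a) Take $u_0=-\Lambda^2$ and $u_i=u_0+d_i$.

(b) We have $v_0=-\sum\beta_i(v_i-v_0)/(\Lambda^4+J+2)$ and $|\dot v_i-\dot v_0|\le7\Lambda^2$. So $|\dot v_0|\le42/\Lambda\le1/8$, and $-2\Lambda^2-\frac18\le s\le\frac14$. By (4), $\dot v_i\ge1$ whenever $v_i\le-4\Lambda^2$.

(c) At such times $u_0=-2\Lambda^2$, and (4) gives the bound. If no late time were calm, eventually all $v_i$, $i\geq1$, would lie in $[-4\Lambda^2,0]$. Then $\Theta\le24\Lambda^3$, a contradiction.

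(d) Since $s\le1/4$, eventually $v_i\in[-4\Lambda^2,c_i]$ for all $i\ge1$. Then $|v_0|\le24/\Lambda$, no arc saturates, and $\dot x=-x$. The same equation holds near the origin. ∎

## 5. Stability and instability

### 5.1 Systems with an infinite run

**Lemma 2.** If there is an infinite run, some demand in $\mathcal W_0$ gives $|x(t)|\to\infty$ from $x(0)=0$.

*Proof.* Choose banks $\nu_0,\nu_1,\dots$ such that the link $\nu_\kappa\to\nu_{\kappa+1}$ carries a rule whose hull contains $(a_\kappa,a_{\kappa+1})$. Divide time into periods of lengths $2\lambda^\kappa$. In period $\kappa$, let $\omega$ be supported on that link and equal to half the convex coefficients of $(a_\kappa,a_{\kappa+1})$.

Put $X=\int_0^t\omega$ and $y=y(0)+CX$, where $y(0)$ is $a_0$ on $\nu_0$ and zero elsewhere. In period $\kappa$, the vector $y$ moves linearly from $\lambda^\kappa a_\kappa$ on $\nu_\kappa$ to $\lambda^{\kappa+1}a_{\kappa+1}$ on $\nu_{\kappa+1}$. So $y\ge0$, and $y$ vanishes outside the current link.

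Let $Y_i=\theta_i^TX$, so that $|\dot Y_i|\le1$. For $i\ge1$ define
$$\dot v_i=1+\dot Y_i-\min\{v_i,c_i\},\qquad v_i(0)=0.$$
Then $v_i\ge0$, and $v_o,v_*,v_j\le1$ for all moves $j$. With $I_i(t)=-\min_{[0,t]}Y_i$, we have
$$Y_i+I_i\le v_i\le Y_i+I_i+1\qquad(i\ne *). \tag{6}$$
The lower bound holds because $v_i-Y_i$ is nondecreasing and $v_i\ge0$. For the upper bound, when $v_i>1$, integrate from the last time at which $v_i=1$.

We claim that $0\le I_p+I_q-3I_g\le1$ for every guard. The first inequality follows from $3Y_g=Y_p+Y_q$. For the second, note that $I_p\le y_p(0)$ for every place, which settles the case where $q$ is a place. If $q$ is a move, then $I_q=X_q(t)$. Let $t'$ be the first time with $X_q(t')=X_q(t)$. Either $t'=0$ or $y_p(t')=0$, so $Y_p(t')\le0$. Hence $3I_g\ge I_q$, which proves the claim.

By (6), $|D_g|\le4$, and so $|\Theta|\le4n$. Also $|\dot\Theta|\le12n$. Define $v_0$ by (3). Then $|v_0|,|\dot v_0|\le1/8$, so arc 0 is unsaturated and $|s|\le1/4$.

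The choice $\omega_0=1-s$, $\zeta=0$ gives a demand in $\mathcal W_0$ for which $v$ solves (3)–(4). Thus $x_i=v_i-v_{i-1}$ is a closed loop trajectory. Finally, $\sum_pv_p\ge\sum_pY_p=(\lambda-1)t/2$. ∎

### 5.2 Mortal systems

In this subsection the transition system is $N$-mortal. Put
$$G=\lambda^N\Lambda^{12},\qquad \sigma=\frac1{GN\Lambda^{15}},\qquad R_1=N\Lambda^{20},\qquad A(t)=\max_{i\ge1}|v_i(t)|,$$
and assume $0\le\delta\le\sigma\Lambda^{-4}$.

We first show that no term of $\Theta$ can become negative enough to hide another. Let $n_p$ be the number of places, and define the convex combinations
$$\bar v=\frac{(\lambda-1)v_*+\sum_pv_p}{\lambda-1+n_p},\qquad z_g=\frac{v_p+v_q+(1-\sigma)v_o+\sigma\bar v}3.$$
With the weights of $\bar v$, the labels average to $0$ and the capacities $c_i$ average to $1-\gamma$, where $\gamma\ge1/(2\Lambda^2)$. With the weights of $z_g$, they average to $\theta_g$ and $1-\sigma\gamma/3$.

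Call a state *settled* if $v_i\ge-4\Lambda^2$ for all $i\ge1$ and $v_g\le z_g+1$ for all guards. The origin is settled.

**Lemma 3.** Every trajectory becomes settled, and stays settled once it is. In a settled state, $D_g\ge-3-2\sigma A$.

*Proof.* By Lemma 1(b) we may assume $u_i=\min\{v_i,c_i\}$. Concavity of the minimum gives
$$\dot v_g-\dot z_g\le2\delta\Lambda-\min\{v_g,1\}+\min\{z_g,1-\sigma\gamma/3\}.$$
When $v_g\ge z_g+1$, this is at most $2\delta\Lambda-\sigma\gamma/3<0$. For the last claim, use $D_g=3(z_g-v_g)+\sigma(v_o-\bar v)$. ∎

Fix $R\ge R_1$ and put
$$L=\frac R{N\Lambda^7},\qquad K=\frac L{\Lambda^6}.$$
Then $K\ge\Lambda^7$ and $\sigma GR=K/\Lambda^2$.

A *window* is an interval $[t_0,t_1]$ or $[t_0,\infty)$, with calm finite endpoints, on which the state is settled and $R\le A\le3GR$. A place $p$ is *full* when $v_p\ge L$. We write $X=\int\omega$, and use $\Delta$ for increments over an interval.

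**Lemma 4.** Throughout a window, some place has $v_p\ge A-1$. If a place $p$ is full on a subinterval of length $\tau$, then $\tau\le\Lambda^3GR$, and over that subinterval:

(i) $|\Delta v_q-\theta_q^T\Delta X|\le L$ for every place $q$;

(ii) $\Delta X_j\ge-L$ for every move $j$;

(iii) $\Delta X_j\le L$ if the link of $j$ misses the bank of $p$.

*Proof.* By Lemma 3, every term of $\Theta$ is at least $-K/\Lambda$ in the window. So every term is at most $\Theta+K$, and at calm times at most $2K$.

Since $A>4\Lambda^2$, the maximum $A$ is attained at a positive coordinate. Since $v_g\le z_g+1$, some arc other than a guard has $v_i\ge A-1$. Whenever all terms are below $R-1$, this arc is a place.

Let $(t',t'')$ be a maximal interval of non-calm times in the window. Both endpoints are calm. At $t''$ some place has $v_p\ge R-1$. For a guard $g$ containing $p$,
$$3v_g(t'')\ge R-1-8\Lambda^2-2K>3.$$
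Positive coordinates decrease on $(t',t'')$ by Lemma 1(c), so $v_g>1$ on the whole interval. The same lemma gives $\ell_o\ge2+\dot v_o$, and then (5) gives $\dot D_g-\dot v_o\ge1$. As $|D_g-v_o|\le3K$ at both endpoints, $t''-t'\le6K$.

By Lemma 1(b), all terms therefore have absolute value at most $K_1=\Lambda^5K$ throughout the window. This proves the first claim.

Now let $p$ be full on a subinterval. Every guard $g=\{p,q\}$ has $3v_g\ge L-8\Lambda^2-K_1\ge3$ there. By (5),
$$\int(\ell_p+\ell_q+\ell_o)\le2K_1+6\delta\Lambda\tau. \tag{7}$$
From (4),
$$\Delta v_i-\Delta v_o=\theta_i^T\Delta X+(1-c_i)\tau+\int(\ell_i-\ell_o)+\eta_i,\qquad|\eta_i|\le2\delta\Lambda\tau. \tag{8}$$
Average (8) with the weights of $\bar v$ and use (7). This gives
$$\gamma\tau\le12GR+2K_1+8\delta\Lambda\tau.$$
Since $8\delta\Lambda\le\gamma/2$, we get $\tau\le\Lambda^3GR$, and hence $\delta\Lambda\tau\le\sigma GR\le K$.

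The right side of (7) is thus at most $3K_1$. Applying (8) to places and moves gives (i)–(iii), with errors at most $8K_1\le L$. ∎

Next we show that these rules force an approximate run of the transition system.

**Lemma 5.** No window is unbounded, and no window has $A(t_0)=R$ and $A(t_1)=GR$.

*Proof.* We cut the window into consecutive *stages*, each with two parts. The end of the window may interrupt the last stage. At the start of a stage, let $p$ be a largest place, $M=v_p\ge R-1$ its value, and $\nu$ its bank. Let $Z\ge4\Lambda L$ be an upper bound for the places outside $\nu$ at that time. All places are always at least $-L$.

*First part.* It lasts until $\Delta X_j=\Lambda^3L$ for some move $j$ leaving $\nu$. While $p$ is full, (i) and (ii) give $\Delta v_p\ge-2\Lambda^4L$. Hence $v_p\ge R/2$ throughout this part.

For a move entering $\nu$, sum (i) over its tail bank. All other links at that bank miss $\nu$. By (ii) and (iii), the increment of this move is at most $r(Z+2L)+2JL\le2\Lambda Z$. Thus every move has increment at most $\Lambda^2Z$ in absolute value, and
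$$\text{every place changes by at most }3\Lambda^3Z. \tag{9}$$

Let $j$ be the move that ends this part, and $\nu'$ the head of its link. Some place $q$ of $\nu'$ has $C_{qj}\ge1/\Lambda$. Links leaving $\nu'$ miss $\nu$, so each other move contributes at least $-2L$ to $\theta_q^T\Delta X$. Hence $v_q\ge(\Lambda^2-3\Lambda)L$ when the first part ends.

*Second part.* It lasts until every place of $\nu$ has been at most $L$ at least once during this part. One place of $\nu$ is therefore full throughout. By the estimate just used, $v_q$ falls by at most $3\Lambda L$, so $q$ is also full throughout.

Every link other than $\nu\to\nu'$ misses one of these two banks. On any subinterval of this part, put $F_j=\max\{\Delta X_j,0\}$ for moves of the link $\nu\to\nu'$, and $F_j=0$ otherwise. Lemma 4 gives
$$|\Delta v_i-\theta_i^TF|\le3\Lambda L\qquad\text{for every place }i. \tag{10}$$

Suppose the stage is completed. By (10), the places of $\nu$ end at most $4\Lambda L$. Since $v_p$ has fallen from at least $R/2$, some $F_j$ exceeds $L$ over the second part. By (iii), no place outside $\nu\cup\nu'$ is full throughout that part. By (10), those places also end at most $4\Lambda L$.

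So the next stage starts in $\nu'$ and admits $Z=4\Lambda L$. Call the stages after the first *clean*.

*Counting stages.* For a completed clean stage, take $F$ over its second part and put $\mu=\sum F_j$. The weights $F/\mu$ define a pair $(a,a')\in\mathcal R$. By (9) and (10), the initial content of $\nu$ is $\mu a$ and the final content of $\nu'$ is $\lambda\mu a'$, up to $13\Lambda^4L$ in each coordinate. Consecutive completed clean stages therefore satisfy
$$\mu_\kappa\ge R/2,\qquad\|\lambda\mu_\kappa a'_\kappa-\mu_{\kappa+1}a_{\kappa+1}\|_1\le\Lambda^6L.$$
Summing coordinates gives $|\lambda\mu_\kappa-\mu_{\kappa+1}|\le\Lambda^6L$. Hence
$$\|a'_\kappa-a_{\kappa+1}\|_1\le4\Lambda^6L/R\le1/N.$$
By mortality, fewer than $N$ clean stages are completed. Each part has bounded length by Lemma 4, so the window is bounded.

*Bounding growth.* In any stage, completed or not, (9) with $Z=M$ bounds the places by $4\Lambda^3M$ during the first part. Summing (10) over $\nu$ then gives $\sum F_j\le5\Lambda^4M$. So the places stay below $\Lambda^5M$ during the stage.

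If $A(t_0)=R$, the first stage keeps the places below $\Lambda^5R$, and so $\mu_1\le2\Lambda^6R$. Hence
$$\lambda\mu_\kappa\le\lambda^N(\mu_1+N\Lambda^6L)\le3\Lambda^6\lambda^NR.$$
Every stage thus starts with $M\le4\Lambda^6\lambda^NR$. It follows that $A(t_1)\le4\Lambda^{11}\lambda^NR+1<GR$. ∎

**Theorem 2.** Let the transition system be $N$-mortal, let $\rho\ge N\lambda^N\Lambda^{33}$, and let $0\le\delta\le1/\rho$. For every gain $k$ and all demands in $\Gamma\mathcal W_\delta$, every trajectory eventually stays in the ball $|x|\le\rho/k$. Trajectories from $x(0)=0$ never leave it.

*Proof.* By scaling, take $k=1$. The assumption $\delta\le\sigma\Lambda^{-4}$ holds.

Let $R\ge R_1$. If $A\le R$ at a settled time, we claim that $A<GR$ afterwards. Otherwise let $t_1$ be the first later time with $A=GR$, and $t_0$ the last time before $t_1$ with $A=R$. Both are calm, since $A$ would otherwise be strictly decreasing near them by Lemma 1(c). This contradicts Lemma 5.

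So $A$ is bounded, and $A<GR_1$ at all times if $x(0)=0$.

Suppose $\bar A=\limsup A>2GR_1$, and take $R=\bar A/(2G)$. By the claim, $A>R$ at all settled times. Also $A\le3GR$ eventually. A late calm time then starts an unbounded window, contradicting Lemma 5.

Thus eventually $A\le3GR_1$. Since $|v_0|\le A$, equation (1) gives $|x|\le2\sqrt n\,A\le\rho$. ∎

## 6. Lower bounds

We use two published results.

- Kozen [12]: deciding whether given deterministic finite automata accept a common word is PSPACE-complete.
- Hooper [8]: it is undecidable whether a given Turing machine has a configuration, with arbitrary two-way infinite tape, from which it never halts.

**Theorem 3.** Given deterministic finite automata and an integer $\Gamma\ge2$ in binary, one can construct in polynomial time a line with capacities $\mathcal U$, shares in $(0,1)$, a nondegenerate ellipsoid $\mathcal W$ and a gain $k$, with the following properties. The number $n$ does not depend on $\Gamma$. We have $\Gamma\mathcal W\subset int\,B\mathcal U$, and the loop is globally asymptotically stable at zero demand. Moreover:

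(U) If the automata accept a common word, then for every gain some demand in $\mathcal W$ drives the state from $0$ to infinity.

(S) Otherwise, gain $k$ $\varepsilon$-stabilizes the system within the unit ball for all demands in $\Gamma\mathcal W$, and trajectories from $0$ stay in that ball.

Hence deciding $\varepsilon$-stabilization is PSPACE-hard, whether the gain is given or free. So is approximating the demand margin within $2^{n^c}$, for any fixed $c$.

*Proof.* Let there be $b$ automata. By adding an end marker, we may assume that each has one accepting state. Add also a letter that fixes all states. If $T$ is the product of the numbers of states, a common word exists if and only if one of length exactly $T$ exists.

Let $\pi$ be a probability vector on the disjoint union of the state sets, and let $\phi\in[0,1]$. Identify $(\pi,\phi)$ with $\frac12(\pi,\phi,1-\phi)\in\mathcal S$. A letter $\alpha$ acts on $\pi$ by a stochastic matrix $M_\alpha$. Its rule is the vertex set of the polytope of pairs
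$$(\pi,\phi)\to(M_\alpha\pi,\phi+1/T),\qquad0\le\phi\le1-1/T.$$
This has at most two vertices per state. Add the *restart* rule $(\pi_{acc},1)\to(\pi_{in},0)$, where $\pi_{acc}$ and $\pi_{in}$ are uniform on the accepting and initial states.

A common word gives a periodic run. Conversely, let $N=4bT^2$ and suppose the system is not $N$-mortal. Between steps, $\phi$ changes by at most $1/N$, and $\pi$ by at most $2/N$ in $\|\cdot\|_1$. So at most $T$ letter steps occur consecutively, and two restarts enclose a word of length at most $T$.

Stochastic matrices do not increase $\|\cdot\|_1$. This word therefore maps $\pi_{in}$ to within $2(T+1)/N<2/b$ of $\pi_{acc}$, so every automaton accepts it.

Apply Section 4 with $\lambda=1+1/N$. Put $k=\rho=3N\Lambda^{33}$ and $\mathcal W=\mathcal W_{1/\rho}$. All data have polynomial size, and Lemmas 1 and 2 and Theorem 2 give the stated properties. The margin is at most 1 in case (U) and at least $\Gamma$ in case (S). ∎

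**Remark 1.** For nondegenerate ellipsoids, (U) and (S) can be told apart in polynomial space, so this gap problem is PSPACE-complete. Guess, one vertex at a time, a polygonal path from $0$ that leaves the unit ball. Use time step $\tau$ and grid mesh $\tau^2$, and require $B\,sat\{-kHx\}-\dot x\in\frac32\mathcal W$ at the start of each segment. For exponentially small $\tau$, such a path is a trajectory for a demand in $2\mathcal W$, and rounding an escaping trajectory for $\mathcal W$ gives such a path. Nondeterministic polynomial space equals PSPACE.

**Theorem 4.** If flat ellipsoids are allowed, it is undecidable whether $H$ tolerates $\mathcal W$. This holds for lines with shares in $(0,1)$ that satisfy $\mathcal W\subset int\,B\mathcal U$ and are globally asymptotically stable at zero demand.

*Proof.* Take a Turing machine with symbols $0,\dots,b-1$. The maps $f_\alpha(\xi)=(2\alpha+\xi)/(2b)$ send $[0,1]$ onto disjoint subintervals. Decode $\xi\in[0,1]$ into an infinite word by the rule $word(f_\alpha\xi)=\alpha\,word(\xi)$, giving the word $00\cdots$ to points outside these subintervals. Conversely, encode $\alpha_1\alpha_2\cdots$ by $\lim_i f_{\alpha_1}\cdots f_{\alpha_i}(0)$.

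Represent a state $q$ and two half tapes by $(q,\xi,\eta)$, identified with $\frac13(e_q,\xi,1-\xi,\eta,1-\eta)\in\mathcal S$. Consider an instruction that reads $\alpha$ in state $q$, writes $\alpha'$ and enters $q'$. For each left neighbouring symbol $\chi$, take the pairs
$$(q,f_\chi\xi,f_\alpha\eta)\to\begin{cases}(q',f_{\alpha'}f_\chi\xi,\;\eta)&\text{for a right move,}\\(q',\xi,\;f_\chi f_{\alpha'}\eta)&\text{for a left move,}\end{cases}\qquad \xi,\eta\in[0,1].$$
They form the convex hull of four rational pairs, which we take as a rule.

Encoding and decoding show that an infinite run exists exactly when the machine has a nonhalting configuration. If there is no infinite run, the system is $N$-mortal for some $N$. Otherwise a diagonal limit in the compact set $\mathcal R$ would produce one.

Apply Section 4 with $\lambda=\Gamma=2$ and $\mathcal W=\mathcal W_0$. This construction does not use $N$. By Lemma 2 and Theorem 2, $H$ tolerates $\mathcal W$ exactly when the machine halts from every configuration. Lemma 1 gives the remaining properties. ∎

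### 6.1 Approximation error of LMI conditions

A *certificate condition* accepts an instance if some rational vector with polynomially many bits passes a family of tests. The tests are indexed by strings of polynomial length and are evaluated by one polynomial time algorithm. The $2^m$ LMIs of [1, Theorem 6], with rational parameters of polynomial size, have this format.

Call the condition *sound* if acceptance implies that the trajectories from $0$ are bounded for all demands in $\mathcal W$.

**Corollary 1.** Assume PSPACE $\ne\Sigma_2^p$ and fix a positive integer $c$. Every sound certificate condition rejects some line, with a nondegenerate ellipsoid $\mathcal W$, whose feedback is $\varepsilon$-stabilizing within the given target for all demands in $2^{n^c}\mathcal W$.

*Proof.* The accepted instances form a language in $\Sigma_2^p$. Use Theorem 3 with $\Gamma=2^{n^c}$. Soundness excludes all instances of type (U). If all instances of type (S) were accepted, a PSPACE-complete problem would lie in $\Sigma_2^p$. ∎

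## 7. Conclusions and future works

For $m=n$, and for diagonally weighted pseudo-inverses, a saturated feedback tolerates the demand exactly when $\mathcal W\subset int\,B\mathcal U$. For general right inverses, one redundant arc already makes the demand margin PSPACE-hard to approximate within exponential factors. With flat ellipsoids, tolerance becomes undecidable. Unless PSPACE $=\Sigma_2^p$, certificate conditions like those of [1] can therefore be nearly necessary only on restricted classes of instances.

Two questions remain open. Our convexity argument needs asymmetric capacities, so it does not cover $u^-=-u^+$. We also do not know whether Problem 1, without a gap, is decidable for nondegenerate ellipsoids.
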